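# A Pigeonhole Proof of Constant Regret for Online Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret of DAGGER in online imitation learning (OIL). Lavington, Vaswani and Schmidt (2022) showed that when the expert belongs to the policy class, this regret is at most $C/(1-\gamma)$ for any policy parameterization. Here $\gamma$ is the discount factor and $C$ bounds the expected divergence from the expert at one time-step. Their proof follows the learner's state distributions through an induction over rounds. We replace the induction by one observation: no two rounds can first err at the same time-step. A round that first errs at step $h$ costs at most $C\gamma^h$, so the regret is at most $C(1+\gamma+\gamma^2+\cdots)$. The proof needs no auxiliary lemma, and it keeps the original assumptions and constant. An example shows that this constant is optimal.

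## 1 Introduction

In online imitation learning, an agent repeatedly runs its current policy, asks an expert how to act in the states it reaches, and updates the policy. The DAGGER algorithm (Ross et al., 2011) performs the update by fitting all the expert feedback collected so far. It is therefore an instance of follow-the-leader (FTL). The classical guarantee for FTL is logarithmic regret for losses that are strongly convex in the parameters, which excludes most policy classes used in practice.

Better guarantees are available when the policy class can represent the expert. Yan et al. (2021) obtain fast rates in this regime for smooth convex losses. The main theorem of Lavington et al. (2022, Theorem 3.1) requires neither smoothness nor convexity. It states that FTL with exact updates has regret at most $C/(1-\gamma)$, however many rounds are played.

The only earlier proof of this theorem that we know is the original one. Most of its work is in a lemma (their Lemma C.1), which says that in round $t$ the learner and the expert have the same state distribution at every time-step $\tau<t$. The lemma is proved by induction over rounds, with two base cases. The inductive step first shows that the new policy agrees with the expert on suitable states. It then uses a separate argument by contradiction to match the state distributions of consecutive rounds. The theorem follows by splitting the loss of round $t$ at time-step $t$ and using the lemma to eliminate the first part. We show that the theorem can be proved without tracking this progress at all.

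### 1.1 Contributions

**A simpler proof:** In Section 3, we obtain the $C/(1-\gamma)$ bound by charging each round to the time-step of its first error. Each time-step is charged at most once. The full proof (Appendix A) has no induction over rounds and relies on no outside result.

**Examples:** In Section 4, we show that the bound is attained on a deterministic chain. The same chain gives a sequence of policies to which our argument applies, but for which the conclusion of the original lemma is false. The new proof therefore does not pass through that lemma, even implicitly.

## 2 Problem Formulation

We work with a Markov decision process with measurable state and action spaces $\mathcal S$ and $\mathcal A$, transition kernel $\mathcal P$, initial distribution $\rho$ and discount factor $\gamma\in[0,1)$. The spaces may be discrete or continuous, and rewards play no role. A possibly stochastic policy $\pi$ moves the state according to the kernel
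$$
P_\pi(\cdot\mid s)=\int_{\mathcal A}\mathcal P(\cdot\mid s,a)\,\pi(da\mid s).
$$
Its state distribution at time-step $\tau$ is $\rho P_\pi^\tau$. Its discounted occupancy measure is $d^\pi=(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\rho P_\pi^\tau$, with the convention $0^0=1$.

### 2.1 Reduction to Online Optimization

Fix an expert policy $\pi_e$ and a divergence $D\ge 0$ between action distributions. The error of a policy $\pi$ at state $s$ is
$$
\delta_\pi(s):=D\big(\pi(\cdot\mid s),\pi_e(\cdot\mid s)\big),
$$
which we take to be measurable in $s$. In round $t=1,\dots,T$, the learner rolls out a policy $\pi_t$ from a class $\Pi$. Writing $p_t^\tau:=\rho P_{\pi_t}^\tau$, the loss function of this round is
$$
l_t(\pi):=\mathbb E_{d^{\pi_t}}[\delta_\pi]=\sum_{\tau=0}^\infty(1-\gamma)\gamma^\tau\,\mathbb E_{p_t^\tau}[\delta_\pi].\tag{1}
$$
The regret after $T$ rounds is
$$
R(T):=\sum_{t=1}^T l_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^T l_t(\pi).
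$$
For a parametric class $\Pi=\{\pi_w:w\in\mathcal W\}$, these quantities depend on $w$ only through $\pi_w$, so we omit the parameters.

## 3 Follow-the-Leader

We first give the update and the assumptions, and then the regret bound. FTL starts from any $\pi_1\in\Pi$ and chooses
$$
\pi_{t+1}\in\operatorname*{arg\,min}_{\pi\in\Pi}\ \sum_{i=1}^t l_i(\pi),\tag{2}
$$
with ties broken arbitrarily. We make the three assumptions of Lavington et al. (2022):

- **(i)** The expert lies in the policy class: $\pi_e\in\Pi$.
- **(ii)** The minimization in (2) is exact.
- **(iii)** The divergence from the expert is bounded and has a unique minimizer. Thus $\delta_\pi(s)=0$ if and only if $\pi(\cdot\mid s)=\pi_e(\cdot\mid s)$.

Boundedness serves only to make the constant $C$ below finite. We prove the following theorem in Appendix A.

**Theorem 3.1 (FTL – Constant Regret; Lavington et al., 2022).** *Under (i)–(iii), for every $T\geq 1$,*
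$$
R(T)\le C\,\frac{1-\gamma^T}{1-\gamma}\le\frac{C}{1-\gamma},
\qquad\text{where}\quad
C:=\sup_{\tau\ge0,\ t\le T}\mathbb E_{p_t^\tau}[\delta_{\pi_t}].
$$

Clearly $C\le\sup_{s,t}\delta_{\pi_t}(s)$. The original statement prints this comparison as a strict inequality, but equality can occur (Section 4).

**Idea of the proof:** For a round with $l_t(\pi_t)>0$, let its *first-error time* $h_t$ be the index of the first nonzero term in the series (1) for $l_t(\pi_t)$. Two rounds with the same first-error time $h$ would both act like the expert before step $h$, so they would face the same state distribution at step $h$. The later policy would then err on the data of the earlier round, which FTL fits exactly. The first-error times are therefore distinct.

**What is used about the update (2):** The proof inspects only one time-step of each earlier round, and so it also gives the following statement.

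**Corollary 3.2 (Fitting First Errors).** *Under (i) and (iii), the bound of Theorem 3.1 holds for any $\pi_1,\dots,\pi_T\in\Pi$ such that*
$$
\mathbb E_{p_i^{h_i}}[\delta_{\pi_t}]=0\qquad\text{whenever } i<t \text{ and } l_i(\pi_i)>0.\tag{3}
$$

## 4 Examples

The two examples in this section are not needed for the proof. Both use the chain $\mathcal S=\{0,1,2,\dots\}$, started at $0$, with the actions *advance* ($s\mapsto s+1$) and *stay* ($s\mapsto s$). The expert always advances, $D$ is the total variation distance, and $\gamma\in(0,1)$.

Let $\sigma_h$ be the policy that stays at state $h$ and advances elsewhere, and let $\Pi=\{\pi_e,\sigma_0,\sigma_1,\dots\}$. Then $\delta_{\sigma_h}$ is the indicator of state $h$, and the roll-out of $\sigma_h$ is in state $\min\{\tau,h\}$ at step $\tau$. A round that plays $\sigma_h$ has first-error time $h$ and loss exactly $\gamma^h$.

### 4.1 Tightness of the Bound

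Take $\pi_t=\sigma_{t-1}$. No earlier round visits state $t-1$, so $\pi_t$ has zero loss on all earlier rounds and is a valid FTL iterate. Here $C=\sup_{s,t}\delta_{\pi_t}(s)=1$ and $R(T)=1+\gamma+\dots+\gamma^{T-1}$. The first inequality of Theorem 3.1 is thus an equality for every $T$, and the constant cannot be improved under (i)–(iii).

### 4.2 Constant Regret Without Progress

Now fix $T\ge 3$ and play the same policies in reverse order, $\pi_t=\sigma_{T-t}$. This is not a run of FTL. However, $p_i^{h_i}$ is the point mass at $T-i$, where every $\pi_t$ with $t\ne i$ agrees with the expert. Condition (3) holds, so our argument bounds the regret by $1/(1-\gamma)$.

In this example the losses *increase* from round to round. In the last round, the state distribution differs from the expert's already at step $1$. Both intermediate claims of the original proof, the matching of state distributions and the geometric decay of $l_t(\pi_t)$, fail for this sequence.

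## 5 Other Related Work

The closest work is Lavington et al. (2022), to whom the theorem is due. We keep three elementary ingredients of their proof: FTL has zero loss on past rounds, acting like the expert propagates the state distribution by the expert's kernel, and the tail of (1) is bounded by a geometric series. Our contribution is to connect these through the distinctness of first-error times, which removes the need for their lemma.

Splitting a roll-out at its first error is a standard device in imitation learning. Ross and Bagnell (2010) use it to bound the compounding of errors in behavioral cloning. Their forward training algorithm also learns one time-step per iteration, which resembles the progress established by Lavington et al. Rajaraman et al. (2020) use the fact that the learner and the expert behave identically until the learner leaves the demonstrated states. See Čertík (2026) for a discussion of more recent uses of first disagreements. The time $h_t$ used here is a deterministic version of this notion, namely the earliest step at which an error has positive probability, and we compare it across rounds.

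## 6 Discussion

The constant regret of DAGGER follows from two facts: (i) a round that first errs at step $h$ costs at most $C\gamma^h$, and (ii) each $h$ occurs at most once. Like the original theorem, our argument concerns exact minimization of the expected losses. It does not address the separate guarantees of Lavington et al. for regularized updates on convex losses. A natural next question is whether a quantitative form of (ii) can handle sampled losses or inexact updates.

---

# Supplementary material

## A Proof of Theorem 3.1

> **Theorem 3.1 (FTL – Constant Regret).** Under (i)–(iii), with $C=\sup_{\tau\ge0,\,t\le T}\mathbb E_{p_t^\tau}[\delta_{\pi_t}]$,
> $$R(T)\le C\,\frac{1-\gamma^T}{1-\gamma}\le\frac{C}{1-\gamma}.$$

*Proof.* The losses are nonnegative and all vanish at $\pi_e\in\Pi$. Hence $R(T)=\sum_{t=1}^T l_t(\pi_t)$, and the minimum in (2) is zero, so $l_i(\pi_t)=0$ whenever $i<t$.

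Discard the rounds with $l_t(\pi_t)=0$. For each remaining round, let $h_t$ be the index of the first nonzero term in the series (1) for $l_t(\pi_t)$. Then
$$
l_t(\pi_t)\le\sum_{\tau\ge h_t}(1-\gamma)\gamma^\tau C=C\gamma^{h_t}.
$$

The $h_t$ are distinct. Indeed, suppose $h_i=h_t=h$ with $i<t$. At each step $\tau<h$, both roll-outs have zero expected error, since the weight $\gamma^\tau\ge\gamma^h$ is positive. By (iii), both almost surely draw their first $h$ actions from $\pi_e$. Both start from $\rho$, so $p_i^h=\rho P_{\pi_e}^h=p_t^h$. The series for $l_i(\pi_t)$ and $l_t(\pi_t)$ therefore have the same term of index $h$. That term is positive, contradicting $l_i(\pi_t)=0$.

Summing over at most $T$ distinct nonnegative integers $h_t$ gives
$$
R(T)\le C\sum_t\gamma^{h_t}\le C\sum_{h=0}^{T-1}\gamma^h=C\,\frac{1-\gamma^T}{1-\gamma}\le\frac{C}{1-\gamma}.\qquad\blacksquare
$$

## B Proof of Corollary 3.2

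> **Corollary 3.2 (Fitting First Errors).** Under (i) and (iii), the same bound holds for any sequence in $\Pi$ that satisfies (3).

*Proof.* Appendix A uses the update (2) only to rule out a positive term of index $h_i$ in the series for $l_i(\pi_t)$, where $i<t$. Condition (3) says that this term is zero. $\blacksquare$
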